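\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\h}{\widehat}
\newcommand{\ls}{\lesssim}

\title[Counterfactuals without a Quantile Model]{Distributional Counterfactuals without a Quantile Model: Sharp Coverage of Penalized and Rearranged Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Masini (2022) estimates the counterfactual distribution of a single treated unit by $\ell_1$-penalized quantile regression on many controls, followed by monotone rearrangement. The justification is a sparse and correctly specified linear model. This paper determines what the method delivers when there is no model. Take a stationary panel with $n$ bounded controls, $T$ estimation periods, penalty $\lambda$ and mixing coefficients $\beta_a$. The worst-case coverage error of the fitted quantiles has exact order
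\[
\inf_{a\ge1}\Big\{\Big(\frac{a\log n}{\lambda^2T}\Big)^{1/3}+\beta_a\Big\},
\]
provided a gap separates the estimation sample from the target period. The upper bound needs a bounded conditional density and first moments. It needs no linearity, sparsity, eigenvalue or stability condition. The cube root is caused by serial dependence: under a mild further condition on the density the exponent is at least $1/2$ for independent data, and it is exactly $1/3$ already for $2$-dependent data. Without the gap, coverage can fail by a constant. For the rearranged estimator we identify all possible limit laws of the estimated rank: they are the laws below the uniform in convex order. A nominal $1-\alpha$ interval therefore has worst-case limiting coverage exactly $1-2\alpha$. We also give a closed-form critical value for the test of no effect that is valid without a model, for any number of post-intervention periods.
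\end{abstract}

\maketitle

\section{Introduction}

When one unit in a panel is treated, its untreated outcome has to be predicted from the other units. Most methods predict a conditional mean \citep{HCW,CMM}. \citet{Masini} predicts the whole conditional distribution. He runs an $\ell_1$-penalized quantile regression of the treated unit on the controls at every level and sorts the fitted quantiles so that they do not cross. This gives prediction intervals for the treatment effect and a test of no effect.

The theory behind the method assumes that every conditional quantile is linear in a few controls. It also uses a compatibility condition and a lower bound on the conditional density. These conditions are hard to defend when the regressors are outcomes of other units. In a factor model, for example, every control typically carries some information, and common volatility makes the quantiles nonlinear. Yet the simulations in \citet{Masini} show coverage close to nominal in a misspecified design with a large estimation error. This raises the question of how much of the inference depends on the model.

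We answer the question with matching upper and lower bounds. There are three findings.

First, the fitted quantiles have the right coverage without any model (Theorem \ref{T:upper}). For bounded controls it is enough that the penalty exceed its conventional order $\sqrt{\log n/T}$ by a diverging factor and that a growing number of periods be left out before the intervention. The condition on the penalty is the same for every mixing rate, however slow.

Second, the bound has the exact worst-case order, jointly in the sample size, the number of controls, the penalty and the mixing sequence (Theorem \ref{T:sharp}). Dependence of finite range usually changes only constants. Here it changes the exponent. It can also produce an error of constant size in the first period after the estimation sample (Theorem \ref{T:gap}), so the gap is needed.

Third, sorting the quantiles has a cost under misspecification, and we determine it exactly (Theorem \ref{T:rearr}). A nominal $90\%$ interval covers at least $80\%$ of the time in the limit, and $80\%$ cannot be improved.

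Rates for penalized quantile regression under a sparse model go back to \citet{BC}. Model-free bounds on the expected check loss are available, most recently in \citet{ZMW}, but they do not concern coverage. For independent data, \citet{TLSS} bound the coverage error of kernel quantile regression by a margin argument, which in our notation leads to the exponent $1/4$. \citet{BMWX} find that quantile regression undercovers in proportional dimensions. \citet{GCCa,GCCb} relate its coverage to the number of interpolated observations and correct the bias, using exchangeability. The extension of coverage to linear tilts of the covariate law is also from \citet{GCCa}.

For dependent data, \citet{BP} show that split conformal prediction loses coverage of order at most $\inf_a\{a/T+\beta_a\}$, so that dependence only deflates the sample size. Theorem \ref{T:sharp} shows that this principle fails for penalized quantile regression. \citet{CWZ} and \citet{JBPX} avoid sample splitting and allow misspecification, but they assume that the estimator is stable. The latter paper also shows that the jackknife can fail unless a window is left out, which is the closest precedent for Theorem \ref{T:gap}.

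Rearrangement is due to \citet{CFG}, who prove that it never increases the $L_p$ estimation error. The convex-order bound and the factor two have the same source as those for averaged and posterior predictive $p$-values \citep{Rus,Meng,RDL}. To our knowledge it had not been shown that they govern rearranged quantile regression, or that every law they allow occurs there.

Section \ref{S:setup} describes the panel and the estimator and summarizes the results. Section \ref{S:results} states the assumptions and theorems and treats the test. Section \ref{S:concl} concludes. The proofs are in the Supplemental Material.

\section{Set-up, Estimator and Main Assumptions}\label{S:setup}

\subsection{Set-up}

There is one treated unit and there are $n\ge2$ controls. Let $Y_t\in\R$ and $X_t\in\R^n$ be their outcomes in the absence of the intervention, and put $Z_t=(Y_t,X_t)$. The intervention starts after period $T_0$. In the next $T_1$ periods we observe the treated outcome $Y_t^{(1)}$ in place of $Y_t$.

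\begin{assumption}[Identification]\label{A:id}
The date $T_0$ is independent of $\{Z_t\}$, and the intervention does not affect the controls.
\end{assumption}

We maintain this assumption throughout and condition on $T_0$. Serial dependence is measured by
\[
\beta_m:=\sup_s\ d_{TV}\big(\mathcal L(Z_{\le s},Z_{\ge s+m}),\ \mathcal L(Z_{\le s})\otimes\mathcal L(Z_{\ge s+m})\big),\qquad m\ge1,
\]
where $d_{TV}$ is the largest difference between the probabilities of an event. Nothing is assumed about the form of the conditional quantiles of $Y_t$ given $X_t$.

\subsection{Estimator}

The estimator uses the first $T\le T_0$ periods, so the gap has length $T_0-T$. With $\rho_\tau(u)=u(\tau-\1\{u<0\})$, let $(\h c(\tau),\h\theta(\tau))$ minimize
\begin{equation}\label{E:obj}
\frac1T\sum_{s=1}^T\rho_\tau(Y_s-c-X_s'\theta)+\lambda\|\theta\|_1,\qquad \tau\in(0,1).
\end{equation}
The minimizer need not be unique. All results, including the lower bounds, hold for every choice that is measurable in $\tau$ and the estimation sample. The \emph{fitted} and the \emph{rearranged} quantiles are
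\[
\Qt(\tau|x):=\h c(\tau)+x'\h\theta(\tau),\qquad
\Qh(\tau|x):=\inf\Big\{y:\int_0^1\1\{\Qt(u|x)\le y\}\,du\ge\tau\Big\}.
\]
This is the estimator of \citet{Masini} when $T=T_0$, except that he also penalizes the intercept. That variant is covered after Theorem \ref{T:upper}.

For a post-intervention period $t$, define the \emph{coverage error} and the \emph{estimated rank} by
\[
\varepsilon_t:=\sup_{0<\tau<1}\big|\P\big(Y_t\le\Qt(\tau|X_t)\big)-\tau\big|,\qquad
\h U_t:=\int_0^1\1\{\Qt(u|X_t)<Y_t\}\,du .
\]
The definitions give
\begin{equation}\label{E:rank}
\h U_t<\tau\ \Longrightarrow\ Y_t\le\Qh(\tau|X_t)\ \Longrightarrow\ \h U_t\le\tau .
\end{equation}

\subsection{Overview of the main Results}

For $r>0$ and a sequence $b=(b_a)$, put
\[
\Delta(r,b):=\inf_{a\in\mathbb N}\big\{(ar)^{1/3}+b_a\big\},\qquad r_\lambda:=\frac{\log n}{\lambda^2T}.
\]
Over the stationary panels of Theorem \ref{T:sharp}, with a long enough gap and small $r_\lambda$, the worst-case coverage error is as follows.

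\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Serial dependence & Order of the error\\
\hline
None & at most $r_\lambda^{1/2}$\\
$\beta_m=0$ for $m\ge3$ & exactly $r_\lambda^{1/3}$\\
Geometric mixing & exactly $\{r_\lambda\log(1/r_\lambda)\}^{1/3}$\\
$\beta_m$ of order $m^{-\nu}$, $\nu>0$ & exactly $r_\lambda^{\nu/(1+3\nu)}$\\
\hline
\end{tabular}
\end{center}

Once $\varepsilon_t$ is small, the rank $\h U_t$ is nearly dominated by a uniform variable in convex order. It need not be nearly uniform, but domination is enough to build intervals and tests.

\section{Assumptions and Results}\label{S:results}

\subsection{Technical Assumptions}

\begin{assumption}[Density and First Moments]\label{A:dens}
For every $s$, $Y_s$ has a conditional density given $X_s$ that is bounded by $\bar f$. Moreover $\E|Y_s|\le\sigma$ and $\E\|X_s\|_\infty\le B$.
\end{assumption}

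The density need not be continuous or bounded away from zero. The controls may be collinear, and their tails enter only through $B$.

Without a model, something must link the target period to the estimation sample. Let $P_s$ be the law of $Z_s$ and let $\bar P:=T^{-1}\sum_{s\le T}P_s$.

\begin{assumption}[Target Period]\label{A:target}
$P_t(dy,dx)=w(x)\bar P(dy,dx)$, where $w(x)=\gamma_0+x'\gamma$ and $0\le w\le\bar w$ holds $\bar P$-almost surely.
\end{assumption}

An identically distributed panel satisfies this with $w\equiv1$ and $\gamma=0$. Other choices allow the law of the controls to shift, and $w$ need not be known. Assumption \ref{A:target} is not made in \citet{Masini}, where the linear model provides the link.

\subsection{Main Results}

Let $R$ be any number with $\E\|\h\theta(\tau)\|_1\le R$ for all $\tau$. Comparing the minimum of \eqref{E:obj} with its value at zero shows that $R=\sigma/\lambda$ is always allowed.

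\begin{theorem}\label{T:upper}
Under Assumptions \ref{A:dens} and \ref{A:target}, there is a universal constant $C$ such that, for all $n$, $T$, $\lambda>0$ and $t>T$,
\begin{equation}\label{E:upper}
\varepsilon_t\le C\bar w\,\Delta(r,\beta)+\lambda\|\gamma\|_1+\beta_{t-T},
\qquad r:=\frac{(1+\bar fBR)^2\log(2n)}{T}.
\end{equation}
The last term can be dropped if $Z_t$ is replaced by a copy independent of the estimation sample.
\end{theorem}

Consider identically distributed panels with $\bar f\sigma$ bounded, $\log n=o(T)$, and mixing coefficients bounded by a fixed sequence that tends to zero. Then $\varepsilon_t\to0$ for all post-intervention periods as soon as
\begin{equation}\label{E:cond}
\frac{\lambda}{B\sqrt{\log n/T}}\to\infty\qquad\text{and}\qquad T_0-T\to\infty .
\end{equation}
A smaller penalty is allowed when $\E\|\h\theta(\tau)\|_1$ is well below $\sigma/\lambda$.

If the intercept is penalized as well, the same proof gives \eqref{E:upper} with $\lambda|\gamma_0|$ added. When $w\equiv1$, the proof uses only the optimality of the intercept and the bound $R$. It therefore also covers quantile regression with synthetic control weights on the simplex and a free intercept, where $R=1$.

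We next show that \eqref{E:upper} cannot be improved, even on a smaller class. Let $\mathcal P_K$ consist of the strictly stationary panels with
\begin{equation}\label{E:class}
\|X_t\|_\infty\le1,\qquad \E Y_t^2\le K,\qquad f(y|x)\le K\,F(y|x)\{1-F(y|x)\},
\end{equation}
where $F$ and $f$ are the conditional distribution function and density. The last condition says that the conditional log-odds are Lipschitz in $y$. Let
\[
e(\tau):=\big|\P\big(Y\le\Qt(\tau|X)\big)-\tau\big|,
\]
where $(Y,X)$ is a copy of $Z_1$ independent of the sample. This differs from the error at level $\tau$ in period $t$ by at most $\beta_{t-T}$.

\begin{theorem}\label{T:sharp}
Fix $\tau\in(0,1)\setminus\{1/2\}$ and a sufficiently large $K$. There are positive constants $c_1,C_1,\lambda_1$, depending only on $\tau$ and $K$, such that (a) and (b) hold for all sufficiently large $T$, all $n\ge T^2$ and all $\lambda\le\lambda_1$ with $r_\lambda\le1$.
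\begin{enumerate}[(a)]
\item For every nonincreasing sequence $b\ge0$ with $b_1=b_2=1$,
\[
c_1\Delta(r_\lambda,b)\le\sup e(\tau)\le C_1\Delta(r_\lambda,b),
\]
where the supremum is over the panels in $\mathcal P_K$ with $\beta_m\le b_m$ for all $m$.
\item Every independent panel in $\mathcal P_K$ has $e(\tau)\le C_1r_\lambda^{1/2}$.
\end{enumerate}
In addition, the conventional order of the penalty is too small even for independent data.
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item Let $\lambda=C_0\sqrt{\log n/T}\to0$ with any fixed $C_0>0$, and let $n\ge T^2$. There are i.i.d.\ panels that satisfy Assumption \ref{A:dens} with fixed constants and have $\liminf e(\tau)>0$.
\end{enumerate}
\end{theorem}

The mechanism is that the penalty is constant on each face of the $\ell_1$-ball. A weak signal shared by all controls places the estimator on a large face, inside which it can overfit at no cost. Under independence this freedom is spread thinly over all observations. Under dependence the scores of neighbouring observations can cancel. The estimator then spends all its freedom on the observations nearest to the fitted quantile, which are the ones that determine coverage.

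The same cancellation makes the gap necessary.

\begin{theorem}\label{T:gap}
Fix $\tau\in(1/2,1)$ and a sufficiently large $K$. Let $T\to\infty$ and $\lambda\to0$, with $\lambda^2T\ge1$ and $n\ge T^4$. There are panels in $\mathcal P_K$, with $\beta_m=0$ for $m\ge5$, such that
\[
\limsup\ \P\big(Y_{T+1}\le\Qt(\tau|X_{T+1})\big)\le\tau-\frac{2\tau-1}{8}.
\]
\end{theorem}

If $r_\lambda\to0$, Theorem \ref{T:upper} shows that the same fit has asymptotically correct coverage from period $T+5$ onward. The failure occurs right after the sample, where the treatment effect is usually of most interest.

We turn to rearrangement. Let $U$ be uniform on $(0,1)$. A random variable $W\in[0,1]$ is \emph{sub-uniform} if $\E\varphi(W)\le\E\varphi(U)$ for every convex Lipschitz $\varphi$.

\begin{theorem}\label{T:rearr}
\leavevmode
\begin{enumerate}[(a)]
\item For every convex Lipschitz $\varphi$ on $[0,1]$,
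\[
\E\varphi(\h U_t)\le\E\varphi(U)+\varepsilon_t\int_0^1|\varphi'(u)|\,du .
\]
Hence every limit law of $\h U_t$ along a sequence with $\varepsilon_t\to0$ is sub-uniform.
\item Conversely, let $W$ be sub-uniform and $\eta>0$. There is a fixed i.i.d.\ panel, with finitely many controls, bounded outcomes and a bounded conditional density, with the following property. Whenever $T\to\infty$ and $\lambda\to0$, the law of $\h U_t$, $t>T$, is eventually within Wasserstein-$1$ distance $\eta$ of the law of $W$.
\end{enumerate}
\end{theorem}

In part (b) the penalty can be chosen to satisfy \eqref{E:cond}. Every fitted quantile then has the right limiting coverage, and the distortion is entirely due to sorting.

For $Q\in\{\Qt,\Qh\}$ define
\[
\mathcal C_t(Q):=\big[\,Y_t^{(1)}-Q(1-\alpha/2|X_t),\ Y_t^{(1)}-Q(\alpha/2|X_t)\,\big],
\]
taken to be empty if the endpoints are in the wrong order. The interval of \citet{Masini} is $\mathcal C_t(\Qh)$.

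\begin{corollary}\label{C:CI}
For $0<\alpha\le1/2$,
\[
\P\big(Y_t^{(1)}-Y_t\in\mathcal C_t(\Qt)\big)\ge1-\alpha-2\varepsilon_t,\qquad
\P\big(Y_t^{(1)}-Y_t\in\mathcal C_t(\Qh)\big)\ge1-2\alpha-4\varepsilon_t .
\]
The term $2\alpha$ cannot be reduced, even for i.i.d.\ panels with a fixed number of controls and $T\to\infty$.
\end{corollary}

\subsubsection{Hypothesis Testing}

Consider the null hypothesis $\mathcal H_0$ that $Y_t^{(1)}=Y_t$ in all post-intervention periods. The statistic of \citet{Masini}, taken over all quantile levels, is
\[
\phi_p:=\frac1{T_1}\sum_{t>T_0}\big\|\1\{Y_t^{(1)}\le\Qh(\cdot|X_t)\}-\cdot\,\big\|_{L_p(0,1)} .
\]
Under $\mathcal H_0$, \eqref{E:rank} gives $\phi_p=T_1^{-1}\sum_tg_p(\h U_t)$, where
\[
g_p(u)=\Big\{\frac{u^{p+1}+(1-u)^{p+1}}{p+1}\Big\}^{1/p},\qquad g_\infty(u)=u\vee(1-u).
\]
These functions are convex, so Theorem \ref{T:rearr} applies. Put
\[
c_p(\alpha):=\frac2\alpha\int_0^{\alpha/2}g_p(u)\,du .
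\]

\begin{corollary}\label{C:test}
Let $p\in[1,\infty]$ and $\alpha\in(0,1)$. Under $\mathcal H_0$, for every $T_1\ge1$,
\[
\P\big(\phi_p\ge c_p(\alpha)\big)\le\alpha+C_{p,\alpha}\max_{t>T_0}\varepsilon_t,
\]
where $C_{p,\alpha}$ depends only on $p$ and $\alpha$. The value $c_\infty(\alpha)=1-\alpha/4$ cannot be lowered, even for $T_1=1$.
\end{corollary}

One correction thus handles both misspecification and dependence among the post-intervention periods. For comparison, the Bonferroni critical value in \citet{Masini} equals $1-\alpha/(2T_1)$ when $p=\infty$. Corollary \ref{C:test} shows that it stays valid without the model when $T_1\ge2$ and $\max_t\varepsilon_t\to0$, and gives a smaller value when $T_1\ge3$.

\section{Conclusion}\label{S:concl}

Coverage of the penalized quantile counterfactual does not require a sparse linear model. In a stationary mixing panel it follows from three changes to the procedure. One should penalize somewhat more than usual and leave a gap before the intervention. One should also use the unsorted quantiles for intervals, or else halve $\alpha$. The lower bounds show that each change is needed for a guarantee that holds without a model.

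The guarantees are marginal, or hold under linear tilts of the controls. They do not give coverage conditional on $X_t$. The lower bounds describe worst cases, use polynomially many controls and exclude the median. For independent data we have shown that the exponent is at least $1/2$, but we have not shown that it equals $1/2$.

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Theorem \ref{T:upper}}

The first-order conditions give coverage inside the sample. Lemma \ref{L:unif} below and a coupling transfer it to the population. In this subsection $\ls$ hides universal constants.

Let $\P_T$ be the empirical law of the sample and put
\[
D_T(u):=\sup_{c\in\R,\ \|\theta\|_1\le u}\big|(\P_T-\bar P)\big[\bar w^{-1}w(x)\1\{y\le c+x'\theta\}\big]\big| .
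\]
By taking limits in $c$, the same quantity bounds the deviation when the inequality is strict and when the indicator is replaced by $1$.

The directional derivatives of \eqref{E:obj} at a minimizer in the directions $\pm(\gamma_0,\gamma)$ are nonnegative. Since $w\ge0$, this gives
\[
\P_T\big[w(\1\{y\le\Qt\}-\tau)\big]\ge-\lambda\|\gamma\|_1,\qquad
\P_T\big[w(\1\{y<\Qt\}-\tau)\big]\le\lambda\|\gamma\|_1,
\]
where $\Qt=\Qt(\tau|x)$. With the fit held fixed, Assumption \ref{A:target} therefore yields
\begin{equation}\label{E:foc}
\big|P_t\{y\le\Qt(\tau|x)\}-\tau\big|\le\lambda\|\gamma\|_1+2\bar w\,D_T(\|\h\theta(\tau)\|_1).
\end{equation}

Fix $a\le T$ and split $\{1,\dots,T\}$ into its $a$ residue classes. Each has at least $T/(2a)$ elements. For each class, repeated use of the coupling lemma of \citet{Berbee} gives independent variables $Z_s^*$, indexed by the class, with $Z_s^*\sim P_s$ and $\P(Z_s^*\ne Z_s)\le\beta_a$. The deviation of the class exceeds that of the starred variables by at most the fraction of indices with $Z_s^*\ne Z_s$. Also, $D_T$ is at most a weighted average of the class deviations. Lemma \ref{L:unif} gives
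\[
\E D_T(\|\h\theta(\tau)\|_1)\ls(ar)^{1/3}+\beta_a .
\]
For $a>T$ this is trivial, because then $ar\ge1$.

Take expectations in \eqref{E:foc} and minimize over $a$. This proves the bound for an independent copy of $Z_t$. Replacing the copy by $Z_t$ changes the probability of any event by at most $\beta_{t-T}$. \qed

\medskip
The lemma uses Maurey's random sparsification, as in the margin bounds of \citet{SFBL}, and chains over the number of terms.

\begin{lemma}[\textbf{Uniform Deviation}]\label{L:unif}
Let $Z_1,\dots,Z_m$ be independent and satisfy Assumption \ref{A:dens}. Let $\P_m$ be their empirical law, let $P$ be their average law, and let $|v|\le1$. Put
\[
D(u):=\sup_{c\in\R,\ \|\theta\|_1\le u}\big|(\P_m-P)\big[v(x)\1\{y\le c+x'\theta\}\big]\big| .
\]
For any random variable $\h R\ge0$ with $\E\h R\le R$,
\[
\E D(\h R)\ls\Big\{\frac{(1+\bar fBR)^2\log(2n)}m\Big\}^{1/3}.
\]
\end{lemma}

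\begin{proof}
Put $A=1+\bar fBR$, $L=\log(2n+1)$ and $\epsilon=(A^2L/m)^{1/3}$. We may assume that $R>0$ and $\epsilon\le1$. In Steps 1--3, suprema are over $c\in\R$ and $\|\theta\|_1\le R$.

Let $\Theta_N$ be the set of averages of $N$ vectors from $\{0,\pm Re_1,\dots,\pm Re_n\}$, so that $\log|\Theta_N|\le NL$. Each $\theta$ is the mean of a law on these $2n+1$ vectors. The average $\theta^N\in\Theta_N$ of $N$ independent draws from that law satisfies
\begin{equation}\label{E:maurey}
\E\{x'(\theta^N-\theta)\}^2\le R^2\|x\|_\infty^2/N\qquad\text{for every }x .
\end{equation}

\emph{Step 1: few observations lie near any hyperplane.} Let
\[
G(s):=\sup\P_m\{|y-c-x'\theta|\le s\|x\|_\infty\},\qquad s\ge R/\sqrt N .
\]
By \eqref{E:maurey} and Chebyshev's inequality, $|x'(\theta^{2N}-\theta)|\le s\|x\|_\infty$ with probability at least $1/2$. Hence
\[
G(s)\le2\max_{\vartheta\in\Theta_{2N}}\ \sup_c\ \P_m\{|y-c-x'\vartheta|\le2s\|x\|_\infty\}.
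\]
For fixed $\vartheta$ we are counting how many of the $m$ closed intervals with endpoints $Y_i-X_i'\vartheta\pm2s\|X_i\|_\infty$ contain $c$. The maximum is attained at a left endpoint.

Let $S_{\vartheta,i}$ be the number of other intervals that contain the left endpoint of interval $i$. Given $Z_i$, these events are independent, and each has probability at most $4\bar fBs$. So $\E e^{S_{\vartheta,i}}\le e^{7\bar fBsm}$. Jensen's inequality gives $\E\max S_{\vartheta,i}\le\log(m|\Theta_{2N}|)+7\bar fBsm$. Therefore
\begin{equation}\label{E:G}
\E G(s)\ls\bar fBs+\frac{NL+\log m}m .
\end{equation}

\emph{Step 2: approximation of the indicators.} Let
\[
H_N:=\sup\ \min_{\vartheta\in\Theta_N}\P_m\big\{\1\{y\le c+x'\theta\}\ne\1\{y\le c+x'\vartheta\}\big\}.
\]
The indicators for $\theta$ and $\theta^N$ differ only if $|x'(\theta^N-\theta)|\ge|y-c-x'\theta|$. By \eqref{E:maurey}, this has probability at most
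\[
\int_0^1\1\big\{|y-c-x'\theta|\le R\|x\|_\infty/\sqrt{Nu}\big\}\,du .
\]
Thus $H_N\le\int_0^1G(R/\sqrt{Nu})\,du$, and \eqref{E:G} gives
\[
\E H_N\ls A/\sqrt N+(NL+\log m)/m .
\]
Choose the integer $k_*\ge0$ with $A/\epsilon\le2^{k_*}<2A/\epsilon$. Then $4^{k_*}L/m\le4\epsilon$, and also $(\log m)/m\ls\epsilon$. Hence
\begin{equation}\label{E:H}
\E H_{4^k}\ls A2^{-k},\qquad 0\le k\le k_* .
\end{equation}

\emph{Step 3: chaining.} We use two standard facts \citep{BLM}. First, $\E D(R)$ is at most twice the corresponding Rademacher average. Second, the Rademacher average of $M$ vectors with empirical mean square at most $h$ is at most $\sqrt{2h\log(2M)/m}$.

Approximate each indicator by its best approximations from $\Theta_{4^k}$, $k=0,\dots,k_*$, keeping the same $c$. The indicators built from $\Theta_N$ take at most $(m+1)e^{NL}$ distinct values on the sample. The $k$th increment has empirical mean square at most $H_{4^k}+H_{4^{k-1}}$. The final remainder has empirical mean absolute value at most $H_{4^{k_*}}$. By Jensen's inequality and \eqref{E:H},
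\begin{align*}
\E D(R)&\ls\sum_{k=0}^{k_*}\Big\{\frac{A2^{-k}(4^kL+\log(m+1))}m\Big\}^{1/2}+A2^{-k_*}\\
&\ls\Big(\frac{A^2L}{\epsilon m}\Big)^{1/2}+\Big(\frac{A\log(m+1)}m\Big)^{1/2}+\epsilon\ \ls\ \epsilon .
\end{align*}

\emph{Step 4: random radius.} The bound just proved, applied with $2^kR$, gives $\E D(2^kR)\ls2^{2k/3}\epsilon$. Changing one observation changes $D(u)$ by at most $2/m$. So $\operatorname{Var}D(u)\le1/m$ by the Efron--Stein inequality. Let $E_0=\{\h R\le R\}$ and $E_k=\{2^{k-1}R<\h R\le2^kR\}$, so that $\P(E_k)\le2^{1-k}$. By the Cauchy--Schwarz inequality,
\[
\E D(\h R)\le\sum_{k\ge0}\Big\{\E D(2^kR)\,\P(E_k)+\sqrt{\P(E_k)/m}\Big\}\ls\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}}

Constants may now depend on $\tau$ and $K$. The upper bound in (a) is Theorem \ref{T:upper} with $\bar f=K/4$, $B=1$ and $R=\sqrt K/\lambda$.

\subsubsection*{The lower bound in (a)}
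Replacing $Y$ by $-Y$ if necessary, assume $\tau>1/2$. Let $a$ be the largest integer with $(ar_\lambda)^{1/3}\le b_{a+1}$. It exists because $b_2=1$, and $1\le a\le1/r_\lambda\le T$. By maximality,
\[
\Delta(r_\lambda,b)\le\{(a+2)r_\lambda\}^{1/3}+b_{a+2}\le3(ar_\lambda)^{1/3}.
\]
Put
\[
q=\frac{1-\tau}8,\qquad M=\frac q\lambda,\qquad \delta=\Big(\frac{q^2ar_\lambda}{32}\Big)^{1/3},
\]
and take $\lambda_1<q$, so that $M>1$. Then $\delta\le b_{a+1}/8$. It suffices to construct a panel with $e(\tau)\gtrsim\delta$.

The definitions and $n\ge T^2$ give
\begin{equation}\label{E:small}
\frac aT\ls\frac{\delta^3}{\log T},\qquad M^2n^{-3/4}\ls\delta^3T^{-1/2},\qquad n^{-3/8}\ls\delta^2T^{-1/12}.
\end{equation}
Each of these is $o(\delta^2)$ as $T\to\infty$, uniformly in $n$, $\lambda$ and $b$.

\emph{Step 1: the panel.} Mark each integer independently with probability $\delta/a$, and toss a fair coin at each integer. There are three kinds of periods. All draws below are independent, and a \emph{sign vector} is uniform on $\{-1,1\}^n$. Let $\iota$ be the vector of ones.
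\begin{itemize}
\item \emph{Runs.} Each mark $u$ carries a sign vector $\xi_u^\circ$ and a variable $Y_u^\circ$ uniform on $(\delta,2\delta)$. If $(s-a,s]$ contains a mark, then $Z_s=(Y_u^\circ,\xi_u^\circ)$ for the latest such mark $u$.
\item \emph{Pairs.} Suppose neither $s$ nor $s+1$ is in a run, and their coins show heads and tails in this order. Then $Z_s=(Y,\xi)$ and $Z_{s+1}=(Y,-\xi)$, with a new sign vector $\xi$ and a new $Y\sim F_2$.
\item \emph{Anchors.} In every other period, $X_s=\iota/M$ and $Y_s\sim F_1$.
\end{itemize}
A period is in a run with probability $p_0\in[\delta/2,\delta]$. It is an anchor with probability $p_1\ge1/4$ and in a pair with probability $p_2\ge1/4$. Take $F_1$ and $F_2$ logistic with unit scale, located so that
\begin{equation}\label{E:loc}
F_1(1)=\tau-q/p_1,\qquad F_2(0)=\tau+q/p_2 .
\end{equation}
Both values lie in $[1/4,(1+\tau)/2]$, so the locations are bounded.

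The panel is stationary. Given an anchor value of $X$, we have $f=F(1-F)$. Given a sign vector, the law of $Y$ is a mixture of $F_2$ and the uniform law on $(\delta,2\delta)$, the latter with weight at most $4\delta\le1/2$. In that case
\[
f\le F_2(1-F_2)+4\cdot\1_{(\delta,2\delta)},\qquad F(1-F)\ge F_2(1-F_2)/4 .
\]
So \eqref{E:class} holds for large $K$.

The observation $Z_s$ depends only on draws indexed by $[s-a,s+1]$, and those before $s-1$ enter only through marks. Thus $\beta_m=0$ for $m\ge a+2$. For $3\le m\le a+1$, redraw everything indexed by integers up to $s+1$. The new future $Z_{\ge s+m}$ is independent of the old past $Z_{\le s}$. It equals the old future unless an old or a new mark lies in $[s+m-a,s+1]$. Hence $\beta_m\le2\delta\le b_m$, and the panel belongs to the class.

These bounds also show that the sample mean of a bounded function of $Z_s$ and the kind of period $s$ has variance
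\begin{equation}\label{E:var}
O\{(1+a\delta)/T\}=o(\delta^2).
\end{equation}

\emph{Step 2: a lower bound on the objective.} Write $z=c+\iota'\theta/M$ for the fitted value at the anchors. Then $\lambda\|\theta\|_1\ge q(z-c)$, with equality if $\theta\ge0$. For a pair,
\begin{equation}\label{E:pair}
\rho_\tau(y-u)+\rho_\tau(y+u)=2\rho_\tau(y)+(|u|-|y|)_+ .
\end{equation}
Discard the losses of the runs and of the at most two pairs cut by the ends of the sample. It follows that \eqref{E:obj} is at least $A_T(c)+B_T(z)$, where
\begin{equation}\label{E:AB}
\begin{aligned}
A_T(c)&=\frac1T\sum_{s\text{ in a complete pair}}\rho_\tau(Y_s-c)-qc,\\
B_T(z)&=\frac1T\sum_{s\text{ an anchor}}\rho_\tau(Y_s-z)+qz .
\end{aligned}
\end{equation}

\emph{Step 3: the runs can be fitted at almost no cost.} Define
\[
\theta_j^*:=\frac Mn\prod_u\Big(1+\frac{\xi^\circ_{uj}Y_u^\circ}M\Big)>0,\qquad
V:=\frac1n\prod_u\Big(1+\frac{(Y_u^\circ)^2}{M^2}\Big),
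\]
with the products over the marks in $(1-a,T]$. There are at most $2T$ possible positions, so
\[
\E V\le\frac1n\Big(1+\frac\delta a\cdot\frac{4\delta^2}{M^2}\Big)^{2T}\le\frac1n\exp\Big(\frac{8T\delta^3}{aM^2}\Big)=n^{-3/4}.
\]
Let $\E_\xi$ denote expectation over the sign vectors only. Under $\E_\xi$ the coordinates $\theta_j^*$ are independent, with
\[
\E_\xi\theta_j^*=M/n,\qquad \E_\xi\,\xi_{uj}^\circ\theta_j^*=Y_u^\circ/n,\qquad \E_\xi(\theta_j^*)^2=M^2V/n .
\]
So for every mark $u$, and for the sign vector $\xi$ of every pair,
\[
\E_\xi(\xi_u^{\circ\prime}\theta^*-Y_u^\circ)^2\le M^2V,\qquad
\E_\xi(\xi'\theta^*)^2=M^2V,\qquad
\E_\xi(\iota'\theta^*/M-1)^2\le V .
\]
The objective at $(0,\theta^*)$ is therefore at most $A_T(0)+B_T(1)+S$, where $S\ge0$ is the sum of four terms.
\begin{itemize}
\item The loss on the runs has mean $O(\delta Mn^{-3/8})$ by the Cauchy--Schwarz inequality. Here we use that the fraction of run periods has second moment $O(\delta^2)$, by \eqref{E:var}.
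\item The excess in \eqref{E:pair} has mean $O(M^2n^{-3/4})$, because $\E(|u|-|Y|)_+\le u^2/4$ for $Y\sim F_2$.
\item The term $|B_T(\iota'\theta^*/M)-B_T(1)|$ has mean $O(n^{-3/8})$, because $B_T$ is Lipschitz.
\item The loss on the cut pairs has mean $O(1/T)$.
\end{itemize}
By \eqref{E:small}, $\E S=o(\delta^2)$.

\emph{Step 4: location of the minimizers.} By Steps 2 and 3, every minimizer satisfies
\[
A_T(\h c)+B_T(\h z)\le A_T(0)+B_T(1)+S .
\]
By \eqref{E:loc} and \eqref{E:var}, the right derivatives of $A_T$ and $B_T$ differ from
\[
\mathfrak a(c)=p_2\{F_2(c)-F_2(0)\}\qquad\text{and}\qquad\mathfrak b(z)=p_1\{F_1(z)-F_1(1)\}
\]
by terms with mean square $o(\delta^2)$, uniformly in the argument. Apply Lemma \ref{L:convex} below with the inequalities of Chebyshev and Markov. For some $\eta=o(\delta)$ and all $x\in(0,1]$ we get
\[
\P(|\h c|\vee|\h z-1|>2x)\le\eta^2/x^2 .
\]
In particular
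\begin{equation}\label{E:close}
\E\big[1\wedge(|\h c|\vee|\h z-1|)\big]=o(\delta),\qquad\P(|\h c|>\delta)=o(1).
\end{equation}

\emph{Step 5: coverage.} Hold the fit fixed and draw an independent observation. An anchor is covered with probability $F_1(\h z)$.

Since $F_2$ is symmetric and unimodal with $F_2(0)>1/2$, we have $F_2(u)+F_2(-u)\le2F_2(0)$ for all $u$. The variable $\xi'\h\theta$ is symmetric. So a member of a pair is covered with probability at most $F_2(0)+1\wedge|\h c|$.

If $|\h c|\le\delta$, a run observation is covered only when $\xi'\h\theta>0$. This has probability at most $1/2$.

By \eqref{E:loc} and \eqref{E:close},
\[
\P\big(Y\le\Qt(\tau|X)\big)\le p_1F_1(1)+p_2F_2(0)+\frac{p_0}2+o(\delta)=\tau-\Big(\tau-\frac12\Big)p_0+o(\delta).
\]
As $p_0\ge\delta/2$, this proves (a).

\subsubsection*{Part (c)}
Use the same construction with $a=1$ and the constant $\delta=\{q^2(r_\lambda\wedge1)/32\}^{1/3}$, but without pairs. Each unmarked period is, according to its own coin, either an anchor or an observation with $X=0$ and $Y\sim F_2$. The latter take the place of the pairs in \eqref{E:AB}, and $p_1=p_2=(1-\delta)/2$.

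This panel is i.i.d., with conditional density at most $1/\delta$. We still have $\E V\le n^{-3/4}$. The three left sides in \eqref{E:small} tend to zero, because $M^2=O(T)$. Steps 2--5 therefore apply and give $\liminf e(\tau)\ge|\tau-1/2|\,\delta$.

\subsubsection*{Part (b)}
We first bound the error by the probability of interpolation, by an exchangeability argument like that of \citet{GCCa}. We then bound that probability by a covariance, in the spirit of \citet{Efron}.

Let $N=T+1$ and consider
\[
\sum_{i=1}^N\rho_\tau(Y_i-c-X_i'\theta)+\lambda T\|\theta\|_1 .
\]
Among the vectors of fitted values of its minimizers, let $\h y\in\R^N$ be the one of least Euclidean norm. This choice is equivariant under permutations of the observations. Optimality of the intercept and exchangeability give
\[
\P(Y_N<\h y_N)\le\tau\le\P(Y_N\le\h y_N).
\]
Let $\Phi(z)$ be $T$ times the minimum of \eqref{E:obj} subject to $c+X_N'\theta=z$. This function is convex. It is minimized at $\Qt(\tau|X_N)$, while $\h y_N$ minimizes $\Phi(z)+\rho_\tau(Y_N-z)$. If $Y_N<\h y_N$, then $\tau-1\in\partial\Phi(\h y_N)$, so $\Qt(\tau|X_N)\ge\h y_N>Y_N$. If $Y_N>\h y_N$, then $\tau\in\partial\Phi(\h y_N)$, so $\Qt(\tau|X_N)\le\h y_N<Y_N$. Hence
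\[
e(\tau)\le\P(Y_N=\h y_N).
\]

Fix all data except $Y_N$, and add $\eta$ times the squared norm of the fitted vector to the objective. The $N$th fitted value then minimizes $\Phi_\eta(z)+\rho_\tau(Y_N-z)$, where $\Phi_\eta$ is strongly convex and does not involve $Y_N$. It is therefore the projection of $Y_N$ onto a closed interval that does not involve $Y_N$. As $\eta\downarrow0$, the fitted vector converges to the least-norm vector $\h y$. So $\h y_N$ is also the projection of $Y_N$ onto such an interval, say $J$.

Put $\zeta_i=F(Y_i|X_i)-1/2$. Then $\E[\zeta_N\1\{Y_N>y\}\,|\,X_N]=F(1-F)/2$, where $F=F(y|X_N)$. Conditionally on all data except $Y_N$, condition \eqref{E:class} gives
\[
\P(Y_N=\h y_N)=\int_Jf\le K\int_JF(1-F)=2K\,\E[\zeta_N\h y_N].
\]
Write $\h y_i=c+X_i'\theta$ for a minimizer $(c,\theta)$, and set $X_{i0}=1$. By exchangeability,
\[
e(\tau)\le2K\,\E\Big[\frac1N\sum_i\zeta_i\h y_i\Big]\le2K\,\E\Big[(|c|+\|\theta\|_1)\max_{0\le j\le n}\Big|\frac1N\sum_i\zeta_iX_{ij}\Big|\Big].
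\]
Let $\bar Y=N^{-1}\sum_i|Y_i|$. Comparison with the zero vector gives $\|\theta\|_1\le2\bar Y/\lambda$. Since $c$ is a sample $\tau$-quantile of the values $Y_i-X_i'\theta$, we also have $|c|\le\|\theta\|_1+\bar Y/\{\tau\wedge(1-\tau)\}$.

For each $j$, the variables $\zeta_iX_{ij}$ are independent, centred and bounded. By Hoeffding's inequality the maximum has second moment $O(\log n/T)$. The Cauchy--Schwarz inequality now gives $e(\tau)\ls r_\lambda^{1/2}$. \qed

\begin{lemma}[\textbf{Convex Localization}]\label{L:convex}
Let $A$ and $B$ be convex functions on $\R$, and let $x,\kappa>0$. Suppose that $\mathfrak a(0)=\mathfrak b(1)=0$, that $\pm\mathfrak a(\pm x)\ge\kappa x$, and that $\pm\mathfrak b(1\pm x)\ge\kappa x$. Suppose that the right derivative of $A$ is within $\kappa x/4$ of $\mathfrak a$ at $0$ and $\pm x$, and that the right derivative of $B$ is within $\kappa x/4$ of $\mathfrak b$ at $1$ and $1\pm x$. Then
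\[
A(c)+B(z)\le A(0)+B(1)+\kappa x^2/8\quad\Longrightarrow\quad|c|\vee|z-1|\le2x .
\]
\end{lemma}

\begin{proof}
Convexity gives $A(c)-A(0)\ge-\kappa x^2/4+(3\kappa x/4)(|c|-x)_+$ for all $c$. The same bound holds for $B(z)-B(1)$ with $|z-1|$ in place of $|c|$. Adding the two yields $(|c|-x)_++(|z-1|-x)_+\le5x/6$.
\end{proof}

\subsection{Proof of Theorem \ref{T:gap}}

Keep $q$ and $M$ as above, so that $M\to\infty$ and $M\le\sqrt T$. Toss a fair coin at each integer. Three consecutive periods showing heads, tails, tails form a \emph{triple}. Distinct triples are disjoint. In a triple the observations are
\[
(Y,\xi/3),\qquad(Y,2\xi/3),\qquad(Y,-\xi),
\]
with a new sign vector $\xi$ and a new $Y\sim F_2$. All other periods are anchors. Define $F_1$ and $F_2$ by \eqref{E:loc} with $p_1=5/8$ and $p_2=3/8$. The panel is in $\mathcal P_K$ for large $T$, and $\beta_m=0$ for $m\ge5$.

The three control vectors of a triple sum to zero. By Jensen's inequality, a complete triple has loss at least $3\rho_\tau(Y-c)$. Define $A_T$ and $B_T$ by \eqref{E:AB}, with triples in place of pairs.

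Let $\xi_0$ and $\xi_1$ be the sign vectors of the triples cut by the start and by the end of the sample. Write their in-sample losses as $\ell_0(c,\xi_0'\theta)$ and $\ell_1(c,\xi_1'\theta)$. If one of these triples does not exist, omit the terms that refer to it. Then $T$ times the objective is at least $H(c,z,\xi_0'\theta,\xi_1'\theta)$, where
\[
H(c,z,u_0,u_1):=TA_T(c)+TB_T(z)+\ell_0(c,u_0)+\ell_1(c,u_1).
\]
We have $H(0,1,0,0)=TA_T(0)+TB_T(1)+O_\P(1)$. By Lemma \ref{L:convex} and the law of large numbers, $H$ has a minimizer $(c^*,z^*,u_0^*,u_1^*)$ with probability tending to one. Moreover $c^*\to0$ and $z^*\to1$ in probability, and $u_0^*,u_1^*=O_\P(1)$. Put
\[
\theta^*=n^{-1}\{M(z^*-c^*)\iota+u_0^*\xi_0+u_1^*\xi_1\}.
\]
This vector is positive with probability tending to one. The inner product of a sign vector with $\iota$, or with another sign vector, has mean absolute value at most $\sqrt n$. Hence $T$ times the objective at $(c^*,\theta^*)$ equals
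\[
\min H+O_\P(TM/\sqrt n)=\min H+o_\P(1).
\]
Every minimizer of \eqref{E:obj} therefore minimizes $H$ up to $o_\P(1)$. It follows that $\h c\to0$ and $\h z\to1$ in probability. It also follows that $\h u:=\xi_1'\h\theta$ minimizes $\ell_1(\h c,\cdot)$ up to $o_\P(1)$.

There are four cases for period $T+1$.
\begin{itemize}
\item It is an anchor, with probability $5/8$. The conditional coverage tends to $F_1(1)$.
\item It is first in a triple, with probability $1/8$. Its $(Y,\xi)$ is independent of the sample. As in Step 5 above, the conditional coverage is at most $F_2(0)+o(1)$.
\item It is second in a triple, with probability $1/8$. Then $\ell_1=\rho_\tau(Y-c-u/3)$, so $\h u=3Y+o_\P(1)$. The prediction is $2Y+o_\P(1)$, and the conditional coverage tends to $\P(Y>0)=1-F_2(0)$.
\item It is third in a triple, with probability $1/8$. Then $\ell_1=\rho_\tau(Y-c-u/3)+\rho_\tau(Y-c-2u/3)$, so $\h u$ is within $o_\P(1)$ of the segment from $3Y/2$ to $3Y$. With probability tending to one, the prediction $\h c-\h u$ has the sign opposite to that of $Y$. The conditional coverage tends to $F_2(0)$.
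\end{itemize}
By \eqref{E:loc}, the total is at most $\tau-\{2F_2(0)-1\}/8+o(1)$. Since $F_2(0)>\tau$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{T:rearr}}

(a) Let $I(u)=\1\{\Qt(u|X_t)<Y_t\}$. Since $\varphi'$ is nondecreasing, the interval $[0,\h U_t]$ minimizes the integral of $\varphi'$ among subsets of $[0,1]$ of measure $\h U_t$. Thus
\[
\varphi(\h U_t)-\varphi(0)\le\int_0^1I(u)\varphi'(u)\,du .
\]
Now take expectations, using $|\E I(u)-(1-u)|\le\varepsilon_t$ and $\int_0^1(1-u)\varphi'(u)\,du=\E\varphi(U)-\varphi(0)$.

\medskip
(b) By \citet{Strassen}, a sub-uniform $W$ can be coupled with $U$ so that $\E[U|W]=W$. Fix a large integer $J$ and let $\mathcal J_j=((j-1)/J,j/J]$. Given $W$, let $I_1,\dots,I_J$ be independent Bernoulli variables with means $J\int_{\mathcal J_j}\P(U>u|W)\,du$. Then
\begin{equation}\label{E:bern}
\E\Big|\frac1J\sum_jI_j-W\Big|\le J^{-1/2},\qquad|\P(I_j=0)-\tau|\le\frac1J\quad\text{for }\tau\in\mathcal J_j .
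\end{equation}
Put $S_j=1-2I_j$, $S_0=0$ and $\epsilon=J^{-4}$. Let $N$ be uniform on $(-1,1)$ and independent of the rest. The panel has $n=J$ controls, and each observation is drawn as follows.
\begin{itemize}
\item With probability $1-1/J$ it is \emph{regular}. Then $X_j=\epsilon(S_j-S_{j-1})$ for all $j$, and $Y=N$.
\item For each $j$, with probability $J^{-2}$ it is of \emph{type $j$}. Then $X=e_j$. The outcome is $Y=N$ with probability $(j-1)/J$, and $Y=N+2/\epsilon$ otherwise. Call its distribution function $G_j$.
\end{itemize}
All outcomes are bounded, and the conditional density is at most $1/2$. Since $X$ takes finitely many values, the Glivenko--Cantelli theorem applies to each value separately. The statements about the fit below hold for all $\tau$ at once, with probability tending to one.

In the first-order condition for $\theta_j$, the regular observations contribute at most $2\epsilon$ and the penalty at most $\lambda=o(1)$. Hence
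\[
|G_j(\h c+\h\theta_j)-\tau|\le3\epsilon J^2=3J^{-2}.
\]
Call $\tau$ \emph{good} if it lies in $[3/J,1-3/J]$ and is farther than $3J^{-2}$ from every multiple of $1/J$. The other levels have measure $O(1/J)$. For a good $\tau\in\mathcal J_k$, the last display gives
\[
\big|\h c+\h\theta_j-(2/\epsilon)\1\{j\le k\}\big|\le1\qquad\text{for all }j .
\]
At a regular observation the sum defining $X'\h\theta$ telescopes, so
\[
\Qt(\tau|X)=\h c\,(1-\epsilon S_J)+2S_k+O(J\epsilon).
\]
By the first-order condition for the intercept, a new regular observation is covered with probability within $2/J$ of $\tau$. This probability lies strictly between $0$ and $1$, which forces $|\h c|\le4$. Therefore $\Qt(\tau|X)=\h c+2S_k+O(J\epsilon)$.

For a new regular observation, the event $\{Y\le\Qt(\tau|X)\}$ thus differs from $\{Y\le\h c+2S_k\}$ with probability $O(J\epsilon)$. The latter event and $\{Y\le2S_k\}=\{I_k=0\}$ are nested, and both have probability $\tau+O(1/J)$. So $\1\{\Qt(\tau|X)<Y\}\ne I_k$ with probability $O(1/J)$.

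Integrating over $\tau$ and using \eqref{E:bern} gives a coupling with $\limsup\E|\h U_t-W|=O(J^{-1/2})$. It remains to take $J$ large. \qed

\subsection{Proofs of Corollaries \ref{C:CI} and \ref{C:test}}

The first bound in Corollary \ref{C:CI} is the union bound. For the second, let $\varphi(u)=(\alpha-u)_++(u-1+\alpha)_+$. By \eqref{E:rank}, if $\mathcal C_t(\Qh)$ misses, then $\h U_t\le\alpha/2$ or $\h U_t\ge1-\alpha/2$. In either case $\varphi(\h U_t)\ge\alpha/2$. Theorem \ref{T:rearr}(a) gives $\E\varphi(\h U_t)\le\alpha^2+2\alpha\varepsilon_t$, and Markov's inequality gives the claim.

For sharpness, take $y<1/2$ and define
\[
W_y=\begin{cases}y/2,&U\le y,\\ U,&y<U<1-y,\\ 1-y/2,&U\ge1-y.\end{cases}
\]
This is a conditional expectation of $U$, so it is sub-uniform. Apply Theorem \ref{T:rearr}(b) to $W_y$ with $y<\alpha$, and take $\lambda=T^{-1/4}$, so that $\varepsilon_t\to0$. By \eqref{E:rank}, and because ties have probability zero, the limiting miss probability can be made at least $2y-\eta'$ for any $\eta'>0$. Now let $y\uparrow\alpha$.

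For Corollary \ref{C:test}, note that $g_p$ is a constant times a power, at least one, of a norm of $(u,1-u)$. It is therefore convex. It is also Lipschitz, symmetric about $1/2$ and strictly decreasing on $[0,1/2]$. Put $v=g_p(\alpha/2)$ and $c=c_p(\alpha)>v$. Then $\E(g_p(U)-v)_+=\alpha(c-v)$. By Markov's inequality, Jensen's inequality and Theorem \ref{T:rearr}(a),
\[
\P(\phi_p\ge c)\le\frac{\E(\phi_p-v)_+}{c-v}\le\max_t\frac{\E(g_p(\h U_t)-v)_+}{c-v}\le\alpha+\frac{2\{g_p(0)-v\}}{c-v}\max_t\varepsilon_t .
\]
Finally, let $c'<1-\alpha/4$, and choose $y\in(\alpha/2,1/2)$ with $1-y/2>c'$. Then $\P\{g_\infty(W_y)>c'\}\ge2y>\alpha$. By Theorem \ref{T:rearr}(b), the critical value $c'$ gives a limiting size above $\alpha$ for some i.i.d.\ panel with $T_1=1$. \qed

\end{document}
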